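# The Quantum Rate-Distortion-Leakage Trade-off for Single-Server Retrieval of Long Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy, weakly-private information retrieval from one server when the user may send quantum queries of any size, supply entanglement, and interact for any number of rounds. Leakage is measured against a server that follows the protocol but keeps a purification of its data and operations. We consider a fixed number of arbitrarily correlated finite-alphabet files that are memoryless across positions. In the limit of large file size, we determine the optimal trade-off between download rate, distortion, and leakage, for every leakage metric that obeys data processing. One classical query, accompanied by entanglement, is optimal in this limit, although it is not for short files. For independent files, and for jointly Gaussian files under squared error, the trade-off equals the classical one of Weng *et al.* For general correlated files it can be strictly better. No algorithm approximates it in general, even for Hamming distortion and perfect privacy.

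## I. Introduction

A user who wants to hide her request perfectly from a single classical server must download the whole dataset [1]. The download shrinks if she tolerates some leakage [2], and it shrinks further if she also tolerates distortion. Weng, Yakimenka, Lin, Rosnes, and Kliewer [3] expressed the resulting limit for long files as

$$\mathsf R(\mathsf D,\mathsf L)=\min I\big(X^{[\mathsf M]};\hat X^{[\mathsf M]}\,\big|\,Q\big). \tag{1}$$

The minimum is over queries with leakage at most $\mathsf L$ and reconstructions with distortion at most $\mathsf D$.

Quantum communication is the natural candidate for passing this limit with neither a second server nor a hardness assumption. It invalidates two steps in the converse for (1). First, that proof conditions on the value of the query. A quantum query has no value until it is measured, and measuring it may ruin the scheme. Second, the proof reconstructs all files from one answer, whereas a quantum user may need incompatible measurements for different files. We show that for long files the first step can be repaired and the second cannot.

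Our contributions are listed below. They concern a purifying server and files that are memoryless across positions. Alphabets are finite unless stated otherwise.

- We determine the quantum trade-off for long files and every leakage metric that obeys data processing (Theorem 1). It is obtained from (1) by keeping $Q$ classical and replacing $\hat X^{[\mathsf M]}$ by a quantum system.
- The main step is a finite-length converse (Theorem 2), which extracts a classical query from any quantum scheme with no increase in leakage. Its error terms decay polynomially in the file size. They do not depend on the alphabets, the register dimensions, or the number of rounds.
- For independent files, and for jointly Gaussian files with any covariance under squared error, no quantum scheme beats (1) on long files (Theorem 3). This gives the exact cost of quantum weakly-private retrieval of long uniform files (Corollary 1).
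- For general correlated files the quantum trade-off is uncomputable, already for Hamming distortion and perfect privacy (Theorem 4).

### A. Related Work

The classical lossless problem was solved in [2], and the lossy problem is treated in [3], [4].

The earlier quantum lower bounds concern $\mathsf M$ independent one-bit files. Nayak [5] proved a linear bound under perfect privacy. Baumeler and Broadbent [6] allowed a small privacy error, and Aharonov *et al.* [7] also allowed free upload and entanglement. For $\mathsf L$ bits of leakage and constant error, Jain, Radhakrishnan, and Sen [8] obtained a bound of the form $\mathsf M/2^{O(\mathsf L)}$. Our result is exact at every leakage level and covers correlated files. Unlike those bounds, it needs long files.

The purifying server is the adversary used in [6]–[8], and some such power is necessary. Against a server whose dataset stays classical, Le Gall's interactive protocol [9] privately retrieves one of $\mathsf M$ files of $\beta$ bits with $O(\mathsf M+\beta)$ qubits.

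Our converse is guided by the Koashi–Imoto description of nondisturbing operations [10], and it uses the recovery theorem of [11]. Alternating a measurement with a repair step is familiar from quantum rewinding [12]. Our stopping rule is a finite-horizon relative of extra-head schemes [13]. Theorem 3 uses the superadditivity argument behind random access code bounds [5] and Personick's estimator [14]. Theorem 4 rests on $\mathrm{MIP}^*=\mathrm{RE}$ [15], which Wright and Farkas [16] transferred to contextuality scenarios by a related steering argument.

## II. Preliminaries and System Model

### A. Notation

We write $[a]=\{1,\dots,a\}$, and logarithms are binary. All quantum registers are finite-dimensional. We use $\Delta(\omega,\sigma)=\frac12\|\omega-\sigma\|_1$ and $F(\omega,\sigma)=\|\sqrt\omega\sqrt\sigma\|_1$, and $D(\cdot\|\cdot)$ is the relative entropy.

Textbook facts [17] are used freely, including the Pinsker bound $\Delta\le\sqrt D$ and the inequalities $1-F\le\Delta\le\sqrt{1-F^2}$. For independent classical variables $Z_1,\dots,Z_K$ and any system $B$,

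$$\sum_i I(Z_i;B)\le I(Z_1,\dots,Z_K;B). \tag{2}$$

We also use three published results.

**Fact 1** (steering [18]). Let $\psi_{SB}$ purify $\sigma_B=\sum_q\sigma_q$, where $\sigma_q\ge0$. Then some measurement $\{E_q\}$ on $S$ satisfies $\operatorname{tr}_S(E_q\psi)=\sigma_q$ for all $q$.

**Fact 2** (recovery [11, Thm. 2.1, Remarks 2.2 and 2.4]). For every state $\sigma$ and channel $\mathcal P$, there is a channel $\mathcal R$ with $\mathcal R\mathcal P(\sigma)=\sigma$ such that every state $\omega$ supported within the support of $\sigma$ satisfies

$$-2\log F\big(\omega,\mathcal R\mathcal P(\omega)\big)\le D(\omega\|\sigma)-D\big(\mathcal P(\omega)\|\mathcal P(\sigma)\big).$$

**Fact 3** (channel simulation [19]). With shared maximally entangled states, $\beta$ uses of a channel $x\mapsto\omega_x$ on an i.i.d. input can be simulated with $\beta(I(X;B)+\epsilon)$ forward classical bits, for any $\epsilon>0$. The trace-distance error in the joint input-output state vanishes as $\beta\to\infty$.

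### B. Single-Server Quantum Information Retrieval

The dataset $\boldsymbol X$ holds $\mathsf M\ge2$ files of $\beta$ symbols each. Its $\beta$ columns are independent copies of $X=(X^{(1)},\dots,X^{(\mathsf M)})\sim P$. The requested index $M$ is uniform on $[\mathsf M]$ and independent of $\boldsymbol X$. Source and reconstruction alphabets are finite. The per-symbol distortion $d$ takes values in $[0,d_{\max}]$ and is extended to strings by averaging.

**Definition 1.** A *quantum scheme* is a protocol with finitely many rounds in which:

1. the user applies isometries that depend on $M$, and sends classical messages and quantum registers of any size;
2. the server applies isometries controlled on the dataset register, and sends classical messages, each from a binary prefix-free set determined by the earlier classical messages;
3. both parties keep an unaltered copy of every classical message;
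4. the user finally measures her registers to obtain $\hat{\boldsymbol X}$.

Its *rate* is the expected total length of the server's messages divided by $\beta$. Its *distortion* is $\mathsf E\, d(\boldsymbol X^{(M)},\hat{\boldsymbol X})$.

Coins and intermediate measurements are included through their dilations. Upload is free, so the user can supply any entanglement. Quantum answers are also covered: by teleportation and superdense coding, a downloaded qubit is worth exactly two bits. Optimal rates in qubits are therefore half of those stated below.

### C. Problem Formulation

A *leakage metric* is a function $\rho(P_{Q|M})$ that does not increase when $Q$ is post-processed. Examples are the accuracy $\mathsf E\max_mP_{M|Q}(m|Q)$, the mutual information $I(M;Q)$, and the differential privacy parameter.

The *purifying server* starts its dataset register in the state $\sum_{\boldsymbol x}\sqrt{P^\beta(\boldsymbol x)}\,|\boldsymbol x\rangle$ and follows the protocol. The user cannot detect this. For $M=m$, the protocol ends in a pure state $|\Psi_m\rangle_{SU}$ of the server's registers $S$ and the user's registers $U$, taken before her final measurement. Let $\tau_m$ be its marginal on $S$.

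The *leakage* of the scheme is the supremum of $\rho(P_{Q|M})$ over the outcomes $Q$ of finite measurements on $\tau_M$.

In a scheme with one query and one answer, $\tau_m$ arises from the query by a fixed channel. For such schemes our converse therefore also applies when leakage is measured on the query alone.

A triple $(\mathsf R,\mathsf D,\mathsf L)$ is *achievable* if, for every $\epsilon>0$, there are schemes with arbitrarily large $\beta$, rate at most $\mathsf R+\epsilon$, distortion at most $\mathsf D+\epsilon$, and leakage at most $\mathsf L$.

## III. Rate-Distortion-Leakage Trade-off

### A. Optimal Download Rate

**Definition 2.** A *test ensemble* consists of a channel $P_{Q|M}$ with finite output alphabet, states $\omega_{x,q}$ of a system $B$, and measurements $N^{m,q}$ on $B$. The column $X\sim P$ is independent of $(M,Q)$, the system $B$ is prepared in $\omega_{X,Q}$, and $\hat X$ is the outcome of $N^{M,Q}$. The distortion of the ensemble is $\mathsf E\,d(X^{(M)},\hat X)$.

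**Theorem 1.** *For every finite-alphabet source and every leakage metric, $(\mathsf R,\mathsf D,\mathsf L)$ is achievable against the purifying server if and only if $\mathsf R\ge\mathsf R_{\mathrm q}(\mathsf D,\mathsf L)$, where*

$$\mathsf R_{\mathrm q}(\mathsf D,\mathsf L)=\lim_{\epsilon\downarrow0}\ \inf\ I(X;B\,|\,Q). \tag{3}$$

*The infimum is over test ensembles with distortion at most $\mathsf D+\epsilon$ and $\rho(P_{Q|M})\le\mathsf L$. One classical query, entanglement that depends only on this query, and one classical answer suffice.*

From now on, $\mathsf R(\mathsf D,\mathsf L)$ denotes (3) with $B$ restricted to a classical tuple $\hat X^{[\mathsf M]}$ and $\hat X=\hat X^{(M)}$. For accuracy and mutual information this is (1). Indeed, all quantities are then averages over $q$ of continuous functions on a compact set, so the limit is attained at $\epsilon=0$.

The converse part of Theorem 1 follows by letting $\beta\to\infty$ in the next result.

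**Theorem 2.** *Consider a quantum scheme for a finite-alphabet source, with file size $\beta$, rate $\mathsf R$, and distortion $\mathsf D$. Put*

$$\eta=\left(\frac{\mathsf M^3\log^2\mathsf M}{\beta}\right)^{1/10}.$$

*There is a test ensemble with*

$$I(X;B\,|\,Q)\le\mathsf R+\frac{\log\mathsf M}{\beta},\qquad \mathsf E\,d(X^{(M)},\hat X)\le\mathsf D+8\,d_{\max}\,\eta,$$

*in which $P_{Q|M}$ is exactly the outcome distribution of a measurement on $\tau_M$.*

The proof is in Appendix A. Its idea is to build the classical query on the user's side.

We run the scheme on a superposition of requests. Measuring the request destroys at most $\log\mathsf M$ bits of the user's information about the dataset, and hence almost nothing about a typical block of columns. As far as that block is concerned, the measurement can be undone and repeated many times.

The outcomes seen up to a random time form $Q$, and steering shows that the server could have produced the same statistics. To decode file $m$, we continue the process and stop at a later occurrence of $m$. A queueing rule selects the occurrence so that stopping introduces almost no bias.

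### B. Achievable Schemes

Fix a test ensemble. The following scheme proves the direct part of Theorem 1.

- The user draws $Q$ from $P_{Q|M}$ and sends it, together with halves of maximally entangled states.
- Given $Q=q$, the server copies the dataset into the encoder of Fact 3 for the channel $x\mapsto\omega_{x,q}$. It returns $\beta(I(X;B|Q=q)+\epsilon)$ bits.
- The user completes the simulation and applies $N^{M,q}$ to each of the $\beta$ output systems.

The rate is $I(X;B|Q)+\epsilon$, and the distortion tends to that of the ensemble. The server could generate everything it receives from $Q$ alone. The leakage is therefore at most $\rho(P_{Q|M})$, even if the server deviates from the protocol. ∎

## IV. Comparison With Classical Schemes

### A. Sources Without a Quantum Advantage

For real-valued files, a scheme acts on an arbitrary finite-valued function of the dataset, which the purifying server holds in superposition. Its output takes finitely many values.

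**Theorem 3.** *For every leakage metric, the least achievable quantum rate equals the classical rate $\mathsf R(\mathsf D,\mathsf L)$ in each of the following cases:*

1. *the alphabets are finite and $X^{(1)},\dots,X^{(\mathsf M)}$ are independent;*
2. *$X$ is jointly Gaussian, with any mean and covariance, and $d$ is the squared error.*

*Proof:* See Appendix B.

**Corollary 1.** *For independent uniform binary files and Hamming distortion, $\mathsf R_{\mathrm q}(0,\mathsf L)$ is piecewise linear in $\mathsf L$. Its vertices $(\mathsf L,\mathsf R)$, for $\mathsf N\in[\mathsf M]$, are $(1/\mathsf N,\mathsf N)$ under accuracy and $(\log(\mathsf M/\mathsf N),\mathsf N)$ under mutual information.*

*Proof:* By Theorem 3, it remains to evaluate the classical function, as was done in [2]. At zero distortion, a query whose posterior is supported on $\mathsf N$ files costs at least $\mathsf N$ bits per symbol. It has accuracy at least $1/\mathsf N$ and leaves entropy at most $\log\mathsf N$. Both curves are convex and decreasing, so averaging gives the lower bound. Requests for random sets of $\mathsf N$ files containing $M$ attain it under time-sharing. ∎

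### B. General Correlated Sources

At perfect privacy, (1) is a finite convex program. The quantum function behaves very differently.

**Theorem 4.** *Let the leakage metric be mutual information and the distortion be Hamming. No algorithm, given a finite source with rational probabilities and rationals $\mathsf D\ge0$ and $\gamma>0$, always computes $\mathsf R_{\mathrm q}(\mathsf D,0)$ to within $\gamma$.*

*Proof:* See Appendix C.

The number of files and the alphabet are part of the input. In particular, $\mathsf R_{\mathrm q}(\mathsf D,0)<\mathsf R(\mathsf D,0)$ for some source under Hamming distortion.

## V. Examples

### A. Quantum Queries Help for Short Files

The converse in [3] holds for every $\beta$. Its quantum counterpart cannot, even for one query and one answer.

Index four files by $m=(m_0,m_1)\in\{0,1\}^2$. Let $c$ be a uniform bit and let $f_0,f_1$ be uniform $100$-bit labels, all independent. Set $X^{(m)}=f_{m_c}$, and charge distortion $1$ for a wrong label.

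For $\beta=1$, the user sends the one-qubit random access code of $m$ [20]. The server recovers $m_c$ with probability $\cos^2(\pi/8)$ and returns the corresponding label. (The dataset determines $c$ unless $f_0=f_1$, when $c$ is irrelevant.) The rate is $100$ and the distortion is below $0.15$. The accuracy is at most $1/2$, since four requests are encoded in dimension two.

Now take a test ensemble with accuracy at most $1/2$. Let $s_b$ be the best probability of guessing $f_b$ from $B$ given $(c,Q)$. By (2) and Fano's inequality,

$$I(X;B|Q)\ge100\,\mathsf E(s_0+s_1)-2.$$

Put $p_b=\Pr(M_c=b\,|\,c,Q)$. Guesses of the two bits of $M$ are both correct with probability at most $1/2$, so $\mathsf E\max_bp_b\le3/4$. The probability of a correct label is thus at most

$$\mathsf E\sum_bp_bs_b\le\mathsf E\Big[\max_bp_b-\tfrac12+\tfrac{s_0+s_1}2\Big]\le\frac14+\frac{I(X;B|Q)+2}{200}.$$

Hence $\mathsf R_{\mathrm q}(0.15,1/2)\ge118$. By Theorem 1, the saving at $\beta=1$ disappears for long files.

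### B. Quantum Answers Help for Long Files

We adapt a standard contextuality argument. The Mermin–Peres square [21] has nine two-qubit observables and six lines of three commuting observables. Each line admits four sign patterns, and no assignment of nine signs is admissible on all six lines.

Let $X$ choose one of the $24$ pairs of a line and a pattern uniformly. The three files on that line hold its signs. The other six hold a wildcard that every reconstruction matches.

Preparing $B$ in the joint eigenstate gives $\mathsf R_{\mathrm q}(0,0)\le2$. A classical reconstruction fits at most five of the $24$ source letters, so $\mathsf R(0,0)\ge\log(24/5)>2.26$.

## VI. Conclusion

We determined the quantum rate-distortion-leakage trade-off for long memoryless files and a purifying server. Quantum queries and interaction give nothing beyond entanglement in this limit. Entanglement itself saves no bits for independent files or for jointly Gaussian files under squared error. The exact trade-off for short files and the best error term in Theorem 2 remain open.

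## Appendix A: Proof of Theorem 2

If $\eta\ge1$, take $Q$ and $B$ trivial. Otherwise set

$$k=\lceil\mathsf M/\eta^2\rceil,\qquad K=\lceil k\log\mathsf M/\eta^2\rceil,\qquad n=\lceil\beta/K\rceil.$$

Append $nK-\beta$ fresh columns, which the protocol ignores and the user reconstructs arbitrarily. This changes $\tau_m$ only by a tensor factor independent of $m$. The distortion becomes $\mathsf D'\le\mathsf D+d_{\max}K/\beta$. Split the dataset into blocks $\boldsymbol X_1,\dots,\boldsymbol X_n$ of $K$ columns each.

**Step 1: The user's information.** Fix $m$ and measure the dataset register. This measurement commutes with the protocol.

Initially $I(\boldsymbol X;U)=0$. Local operations and messages from the user do not increase this quantity. A server message $A$ is classical, so it adds $I(\boldsymbol X;A|U)\le H(A|U)$. Since $U$ contains the earlier classical messages, $H(A|U)$ is at most the expected length of $A$. Summing over rounds and averaging over $m$ gives

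$$\frac1{\mathsf M}\sum_mI(\boldsymbol X;U)_{\Psi_m}\le\beta\mathsf R. \tag{4}$$

**Step 2: A superposition of requests.** Let

$$|\Psi\rangle=\mathsf M^{-1/2}\sum_m|m\rangle_J|\Psi_m\rangle_{SU}.$$

Let $\Omega$ be the state of $\boldsymbol XJU$ after the dataset is measured. Write $\Pi_m=|m\rangle\langle m|_J$ and $\mathcal P(\cdot)=\sum_m\Pi_m(\cdot)\Pi_m$.

The channel $\mathcal P$ is a uniform mixture of $\mathsf M$ unitaries, so it raises the entropy of any state by an amount in $[0,\log\mathsf M]$. In $\mathcal P(\Omega)$, the index is independent of $\boldsymbol X$. Together with (4), this gives

$$I(\boldsymbol X;JU)_\Omega\le I(\boldsymbol X;JU)_{\mathcal P(\Omega)}+\log\mathsf M\le\beta\mathsf R+\log\mathsf M. \tag{5}$$

Choose $T$ uniformly in $[n]$, and put $Z=\boldsymbol X_T$ and $V=(J,U,T,\boldsymbol X_{<T})$. Let $\omega_z$ be the state of $V$ given $Z=z$, and let $\sigma=\mathsf E\,\omega_Z$.

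The blocks are i.i.d., so the chain rule gives $I(Z;V)=I(\boldsymbol X;JU)/n$, both before and after $\mathcal P$. Hence (5) implies

$$I(Z;V)\le\frac{\beta\mathsf R+\log\mathsf M}{n} \tag{6}$$

and

$$\mathsf E\Big[D(\omega_Z\|\sigma)-D\big(\mathcal P(\omega_Z)\|\mathcal P(\sigma)\big)\Big]\le\frac{\log\mathsf M}n.$$

Take $\mathcal R$ from Fact 2 and put $\Phi=\mathcal R\mathcal P$. Using $\Delta^2\le1-F^2\le-2\log F$ and Jensen's inequality, we obtain

$$\Phi(\sigma)=\sigma,\qquad\mathsf E\,\Delta\big(\Phi(\omega_Z),\omega_Z\big)\le\epsilon:=\sqrt{K\log\mathsf M/\beta}. \tag{7}$$

**Step 3: The classical query.** Starting from $\omega_Z$, perform $k$ steps. In step $t$, measure $\{\Pi_m\}$, call the outcome $M_t$, and apply $\mathcal R$.

By (7), the state before each step, averaged over $Z$ and the earlier outcomes, is exactly $\sigma$. In particular, each $M_t$ is uniform. Define

$$r_t(m)=\Pr(M_t=m\,|\,M_1,\dots,M_{t-1}).$$

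Choose $\theta$ uniformly in $[k]$, independently of everything else. Put $Q=(\theta,M_1,\dots,M_{\theta-1})$, and let $V^*$ be the register just before step $\theta$. Draw $M^*$ from $r_\theta$ with fresh randomness. Then $(M^*,Q)$ has the law of $(M_\theta,Q)$, and $M^*$ is independent of $(Z,V^*)$ given $Q$.

We claim that $P_{Q|M^*}$ comes from a measurement on $\tau_M$. Let $\mathrm{Copy}_\nu$ coherently copy the first $\nu-1$ blocks of the dataset register into $V$. The vector

$$n^{-1/2}\sum_\nu|\nu\rangle_{T'}|\nu\rangle_T\,\mathrm{Copy}_\nu|\Psi\rangle$$

purifies $\sigma$, with purifying system $ST'$. Given $J=m$, the state of $ST'$ is $\mathcal N(\tau_m)$. Here $\mathcal N$ draws $\nu$, records it, and dephases the first $\nu-1$ blocks. This channel does not depend on $m$.

Let $\sigma_q$ be the unnormalized state of $V^*$ on the event $Q=q$. Then $\sum_q\sigma_q=\sigma$, so Fact 1 provides a measurement $\{E_q\}$ on $ST'$ with

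$$\frac1{\mathsf M}\operatorname{tr}\big(E_q\,\mathcal N(\tau_m)\big)=\operatorname{tr}(\Pi_m\sigma_q)=\Pr(M^*=m,Q=q).$$

This proves the claim.

**Step 4: The decoder.** To *read out* after an outcome $M_t$ means to apply the user's original final measurement for index $M_t$ and keep block $T$ of the result. Call this block $Y$.

Let $\mathsf E_t$ denote expectation in the experiment that runs $t-1$ full steps, measures $M_t$, and reads out. For $t=1$, this is the original scheme on a random block. By (7) and contractivity, $\mathsf E\,\Delta(\Phi^{t-1}(\omega_Z),\omega_Z)\le k\epsilon$. Therefore

$$\mathsf E_t\,d(Z^{(M_t)},Y)\le\mathsf D'+d_{\max}k\epsilon\qquad(t\in[k]). \tag{8}$$

For each $m$, maintain a first-in first-out queue of fluid, initially empty. In step $t$, an amount $r_t(m)$ enters. Then, if $M_t=m$, one unit leaves, or the whole content if it is smaller.

Let $f_{s,t}(m)$ be the amount that enters in step $s$ and leaves in step $t\ge s$. It is a function of $M_1,\dots,M_t$, and

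$$\sum_tf_{s,t}(m)\le r_s(m),\qquad\sum_sf_{s,t}(m)\le\mathbf 1\{M_t=m\}. \tag{9}$$

The final content of the queue is $W(m)=\max_{0\le s\le k}(\Lambda_k-\Lambda_s)$, where

$$\Lambda_t=\sum_{u\le t}\big(r_u(m)-\mathbf 1\{M_u=m\}\big).$$

This is a mean-zero martingale with $\mathsf E\Lambda_k^2\le k/\mathsf M$. Doob's inequality gives

$$\mathsf E\,W(m)=\mathsf E\max_s(-\Lambda_s)\le2\sqrt{k/\mathsf M}. \tag{10}$$

We now define the decoder for $M^*=m$ and a query with $\theta=s$. We may assume $r_s(m)>0$. The decoder marks a uniformly random point of the fluid that enters queue $m$ in step $s$, and continues the process on $V^*$. If the marked point leaves in step $t$, the decoder stops after measuring $M_t$ and reads out. If the point has not left by step $k$, the output is arbitrary. This is a measurement on $V^*$ determined by $(m,Q)$.

Given $M_1,\dots,M_t$, the decoder stops at $t$ with probability $f_{s,t}(m)/r_s(m)$. Until it stops, its operations are those of the unstopped process. The factor $r_s(m)$ cancels against the probability of $M^*=m$. By (9),

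$$\begin{aligned}\mathsf E\big[d(Z^{(M^*)},Y)\mathbf 1\{\text{stop}\}\big]&=\frac1k\sum_m\sum_{s\le t}\mathsf E_t\big[f_{s,t}(m)\,d(Z^{(m)},Y)\big]\\&\le\frac1k\sum_t\mathsf E_t\,d(Z^{(M_t)},Y).\end{aligned}$$

By the same cancellation, the probability of not stopping is $k^{-1}\sum_m\mathsf E\,W(m)$. Combining this with (8) and (10),

$$\mathsf E\,d(Z^{(M^*)},Y)\le\mathsf D'+d_{\max}\big(k\epsilon+2\sqrt{\mathsf M/k}\big). \tag{11}$$

**Step 5: One column.** Choose $i$ uniformly in $[K]$. Put $X'=Z_i$ and $B=(i,V^*)$, and let the decoder output $\hat X=Y_i$. The pair $(Q,V^*)$ is obtained from $V$ by a channel. By (2) and (6),

$$I(X';B|Q)\le I(X';QB)\le\frac{I(Z;QV^*)}K\le\frac{I(Z;V)}K\le\mathsf R+\frac{\log\mathsf M}\beta.$$

It remains to make the column independent of $Q$. Since $\theta$ is independent of $Z$, inequality (2) gives

$$I(X';Q)\le I(Z;Q)/K\le k\log\mathsf M/K.$$

For each $q$, generate $X$ from $X'$ by a maximal coupling of $P_{X'|Q=q}$ with $P$. Then $X\sim P$ is independent of $Q$. By Pinsker's inequality, $\Pr(X\ne X')\le\sqrt{k\log\mathsf M/K}$. By data processing, $I(X;B|Q)\le I(X';B|Q)$.

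Given $Q$, the index $M^*$ is still independent of $(X,B)$. We have thus built a test ensemble with the required rate and query. By (11), its distortion is at most

$$\mathsf D+d_{\max}\left(\frac K\beta+k\sqrt{\frac{K\log\mathsf M}\beta}+2\sqrt{\frac{\mathsf M}k}+\sqrt{\frac{k\log\mathsf M}K}\right).$$

We have $\mathsf M/\eta^2\le k\le2\mathsf M/\eta^2$ and $k\log\mathsf M/\eta^2\le K\le2k\log\mathsf M/\eta^2$, while $\beta=\mathsf M^3\log^2\mathsf M/\eta^{10}$. The four terms are therefore at most $\eta$, $4\eta$, $2\eta$, and $\eta$. ∎

## Appendix B: Proof of Theorem 3

The rate $\mathsf R(\mathsf D,\mathsf L)$ is achieved classically. For each $q$, use a rate-distortion code for the measure $\sum_mP_{M|Q}(m|q)\,d(x^{(m)},\hat x^{(m)})$.

For the converse, we replace a test ensemble by a classical one, separately for each value of $Q$. The replacement increases neither the information nor the distortion of any file. We omit $q$ from the notation.

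**Independent files.** Let $Y_m$ be the outcome of the decoder for file $m$. By (2) and data processing,

$$I(X;B)\ge\sum_mI(X^{(m)};Y_m).$$

The product of the channels $P_{Y_m|X^{(m)}}$ has exactly the information on the right, and it has the same distortions.

**Gaussian files, one column.** Write $X=\mu+AG$, with $A$ injective and $G$ a standard Gaussian vector. Let $B$ have state $\omega_G$. Restrict $B$ to the support of $\sigma=\mathsf E\,\omega_G$, and put $\Gamma_v=\mathsf E[\langle v,G\rangle\,\omega_G]$.

For a measurement $\{N_y\}$ with real outcome $Y$, let $O=\sum_yyN_y$. Since $\sum_yy^2N_y\ge O^2$,

$$\mathsf E\big(\langle v,G\rangle-Y\big)^2\ge\|v\|^2-2\operatorname{tr}(\Gamma_vO)+\operatorname{tr}(\sigma O^2).$$

Equality holds for the spectral measurement of $O$ [14]. The last term is a positive definite quadratic form in the Hermitian operator $O$, and $\Gamma_v$ is linear in $v$. The least mean squared error is therefore a quadratic form $v^{\mathsf T}\Sigma v$, with $0\le\Sigma\le I$.

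Let $v_j$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $s_j$. The variables $G_j=\langle v_j,G\rangle$ are independent standard Gaussians, and $G_j$ can be estimated from $B$ with error $s_j$. By (2) and the Gaussian rate-distortion function,

$$I(X;B)\ge\sum_jI(G_j;B)\ge\sum_j\tfrac12\log(1/s_j).$$

Independent Gaussian test channels for the $G_j$ produce a classical estimate $\hat G$ with this information and error covariance $\Sigma$. If $a_m$ is row $m$ of $A$, then $\mu+A\hat G$ has error $a_m^{\mathsf T}\Sigma a_m$ on file $m$. No measurement on $B$ does better.

**Gaussian files, reduction to Theorem 2.** Fix $\xi>0$. Let $x\mapsto\bar x$ round to the nearest point of a finite uniform grid with step at most $\xi$. Choose the grid wide enough that $\mathsf E(X^{(m)}-\bar X^{(m)})^2\le\xi^2$ for all $m$.

A scheme for $X$ with parameters $(\mathsf R,\mathsf D,\mathsf L)$ yields a scheme for $\bar X$. The server coherently samples the original scheme's finite input given $\bar{\boldsymbol X}$, and the user rounds her output to the grid.

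The rate is unchanged. So is the leakage, because the new server state differs from the old one by an isometry controlled on that finite input. Since $|\bar x-\bar y|\le|\bar x-y|+\xi$, the distortion is at most $(\sqrt{\mathsf D}+2\xi)^2$.

Apply Theorem 2 and regard the resulting states as functions of $X$. As $\beta\to\infty$, the information is at most $\mathsf R+o(1)$ and the distortion is at most $(\sqrt{\mathsf D}+3\xi)^2+o(1)$. Now use the one-column replacement and let $\xi\to0$. ∎

## Appendix C: Proof of Theorem 4

We use the main theorem of [15], including its completeness guarantee for projective, consistent, commuting strategies.

**Fact 4.** From a Turing machine, one can compute a two-player game with finite question sets $\mathcal S,\mathcal T$, a finite answer set $\mathcal A$, and a rational question distribution $\mu$, such that:

- If the machine does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.
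- If it halts, a state $\psi\in\mathcal H\otimes\mathcal H$ and projective measurements $\{A^s_a\}$, $\{B^t_b\}$ on a finite-dimensional space $\mathcal H$ win with probability one. The projectors $A^s_a$ and $B^t_b$ commute when $\mu(s,t)>0$. Each projector $\Pi$ of the strategy satisfies $(\Pi\otimes I)\psi=(I\otimes\Pi)\psi$.

At zero leakage, $Q$ is independent of $(M,X)$ and can be absorbed into $B$. We therefore omit it.

**The sources.** Let $\mathcal I$ be the disjoint union of $\mathcal S$, $\mathcal T$, and $\operatorname{supp}\mu$, and let $\mathcal X=\mathcal A\cup\mathcal A^2$. With $h_2$ the binary entropy, choose a rational $\gamma>0$ such that

$$\gamma':=4\gamma+h_2(\gamma)+2\gamma\log|\mathcal A|\le10^{-6}.$$

Put $C=2\log|\mathcal A|+1$. Choose integers $N\ge4|\mathcal I|C/\gamma^2$ and $g$ with $\log(1+|\mathcal A|^4/g)\le\gamma$.

Consider the finitely many conditional distributions $p(a,b|e)$, $e\in\operatorname{supp}\mu$, that are supported on winning answers and whose entries are multiples of $1/g$. Each defines a source with files indexed by $\mathcal I\times[N]$.

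Draw $e=(s,t)\sim\mu$ and $(a,b)\sim p(\cdot|e)$, and write $Z=(e,a,b)$. For every $j\in[N]$, the files $(s,j)$, $(t,j)$, and $(e,j)$ hold $a$, $b$, and $(a,b)$, respectively. Call these files *active*. All other files hold independent uniform symbols of $\mathcal X$. Set

$$h(p)=H(a,b\,|\,e),\qquad\mathsf D_0=\big(1-3/|\mathcal I|\big)\big(1-1/|\mathcal X|\big).$$

We prove two statements:

1. If the machine halts, then $\mathsf R_{\mathrm q}(\mathsf D_0,0)\le h(p)+\gamma$ for some $p$.
2. Otherwise, $\mathsf R_{\mathrm q}(\mathsf D_0,0)\ge h(p)+4\gamma$ for every $p$.

Approximating these finitely many rates to within $\gamma$ would then decide the halting problem.

**The machine halts.** Let $\sigma$ be the first marginal of $\psi$. The identity in Fact 4 implies that $\sigma$ commutes with every projector of the strategy. It also implies that the answer distribution is $p^*(a,b|e)=\operatorname{tr}(\sigma A^s_aB^t_b)$.

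For each $e$, round the entries of $p^*$ down to multiples of $1/g$ and add the remainder to the largest entry. The result $p$ satisfies $p\le(1+|\mathcal A|^4/g)\,p^*$.

Given $X$, sample $Z$ from its conditional law and prepare

$$\omega_Z=\sigma A^s_aB^t_b\big/p^*(a,b|e).$$

The measurements $\{A^s_a\}$, $\{B^t_b\}$, and $\{A^s_aB^t_b\}$ decode every active file without error. Every other file is wrong with probability $1-1/|\mathcal X|$. The distortion is thus $\mathsf D_0$, and

$$I(X;B)\le I(Z;B)\le\mathsf E\,D(\omega_Z\|\sigma)=\mathsf E\log\frac1{p^*(a,b|e)}\le h(p)+\gamma.$$

**The machine does not halt.** Suppose that statement 2 fails for some $p$. Then some test ensemble has $I(X;B)<h(p)+4\gamma\le C$ and distortion at most $\mathsf D_0+\gamma/(2|\mathcal I|)$.

Given $Z=z$, the inactive symbols are independent and uniform. By Pinsker's inequality, an inactive symbol $X^{(m)}$ is decoded correctly with probability at most

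$$1/|\mathcal X|+\sqrt{I(X^{(m)};B\,|\,Z=z)}.$$

We have $I(X;B|Z)\le C$. By (2) and the Cauchy–Schwarz inequality, the expected sum of these square roots is at most $\sqrt{N|\mathcal I|C}\le N\gamma/2$.

The expected number of errors on active files is therefore at most $N\gamma$. Fix $j$ such that the three active files with second index $j$ have total error probability at most $\gamma$. Fano's inequality for the file $(e,j)$ gives

$$I(e;B)=I(Z;B)-I(a,b;B\,|\,e)\le\gamma'.$$

Let $\omega_z$ and $\sigma_e$ be the states of $B$ given $z$ and given $e$, and let $\sigma$ be its average state. Then $\mathsf E\,\Delta(\sigma_e,\sigma)\le\sqrt{\gamma'}$. Write $N^s$ and $N^t$ for the decoders of the files $(s,j)$ and $(t,j)$, and define

$$\mathcal J_s(\cdot)=\sum_a|a\rangle\langle a|\otimes\sqrt{N^s_a}\,(\cdot)\sqrt{N^s_a},\qquad\kappa_e=\sum_{a,b}p(a,b|e)\,|a\rangle\langle a|\otimes\omega_{(e,a,b)}.$$

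The gentle measurement lemma gives $\mathsf E\,\Delta(\mathcal J_s(\sigma_e),\kappa_e)\le2\sqrt\gamma$. Consequently $\mathsf E\,\Delta(\mathcal J_s(\sigma),\kappa_e)\le3\sqrt{\gamma'}$. If $\delta_s$ is the distance between $\sigma$ and the $B$-marginal of $\mathcal J_s(\sigma)$, it follows that $\mathsf E\,\delta_s\le4\sqrt{\gamma'}$.

Now let two players share a purification of $\sigma$, with the second player holding $B$. By Uhlmann's theorem and Fact 1, the first player has a measurement that depends only on $s$ and leaves her outcome and $B$ within $\sqrt{2\delta_s}$ of $\mathcal J_s(\sigma)$. She answers with this outcome, and the second player measures $N^t$.

On $\kappa_e$, these answers would lose with average probability at most $\gamma$. The strategy therefore loses with probability at most

$$\gamma+3\sqrt{\gamma'}+\sqrt{8\sqrt{\gamma'}}<0.1.$$

This contradicts Fact 4. ∎
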